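# A Critical Dimension for Quadratic Population Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether compact initialization keeps the population gradient flow of a two-layer network regular for as long as the loss is positive. For centered quadratic neurons on $S^{d-1}$, with both layers trained and initialization on finitely many spherical shells, this holds for every target exactly when $d\le7$. In these dimensions the residual always tends to zero, and wide networks converge uniformly in time to a continuous learning curve. For $d\ge8$, every sufficiently large multiple of a generic target makes the flow explode in finite time at positive loss. For a single-neuron teacher above a critical amplitude we determine the whole infinite-width curve: it follows the population flow until the explosion and then jumps to zero. The critical amplitude is $O(1/d)$. If the initial output weight and radius have a law of dimension $\alpha$, the threshold becomes $d+2\alpha=7$. The proof combines a length bound for the residual path with a first-variation argument for the explosion time.

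## 1 Introduction

A quadratic neuron with a trainable output weight is cubic in its parameters, so a fixed residual can drive it to infinity in finite time. Calvo (2026) showed that Gaussian initialization contains neurons with arbitrarily short explosion times, and replaced it by a compact law. For that law, in dimension five and with a unit single-neuron teacher, an interval computation shows that the residual is used up before any neuron explodes. This event is called *freeze*. We ask whether learning always wins this race, and what a wide network does when it loses.

The answer depends on the dimension. Neurons initialized at angle $\xi$ from the first exploding neuron lag behind it by a time of order $\xi^2$. At the explosion they have size $\xi^{-2}$ and output $\xi^{-6}$. This output is integrable on $S^{d-1}$ exactly when $d\ge8$. In lower dimensions it should exhaust the residual first.

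For a single-neuron teacher the residual keeps its direction, and this count is easy to justify. For a general teacher the residual turns, the kernel may be unbounded, and the location of the first explosion is unknown. Most of the paper proves that the same threshold holds for every target.

Section 2 sets up the flow and Section 3 lists the results. Sections 4–5 treat arbitrary targets, Section 6 constructs explosions, and Section 7 passes to finite width. Sections 8–9 discuss scope and earlier work.

## 2 Model and initialization

Let $d\ge2$ and let $x$ be uniform on $S^{d-1}$. A neuron $\theta=(a,w)\in\mathbb R\times\mathbb R^d$ computes $a[(w^\top x)^2-|w|^2/d]$. The teacher is $x^\top Yx$, with $Y$ symmetric and traceless. Write $\Pi$ for the projection onto traceless matrices and $\mathbb E$ for the average over initial values, which we call *labels*. After a constant rescaling of time, squared-loss gradient flow is

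$$\dot a=w^\top Ew,\qquad \dot w=2aEw,\qquad E=Y-\Pi\,\mathbb E[aww^\top].\tag{1}$$

The loss is a constant multiple of the squared Frobenius norm $\|E\|^2$. Each characteristic conserves $I=a^2-|w|^2/2$, and

$$\frac{d}{dt}\frac{\|E\|^2}{2}=-D,\qquad D=\mathbb E|\dot\theta|^2.\tag{2}$$

Initialize $w_0=R\omega$, with $a_0,R,\omega$ independent. The direction $\omega$ is uniform on the sphere, $a_0$ is symmetric and bounded, and $R$ has compact support in $(0,\infty)$. We assume that the law $\nu$ of $(a_0,R)$ has a dimension $\alpha\in[0,2]$: balls of radius $r\le1$ centered in its support have mass between $cr^\alpha$ and $Cr^\alpha$. Put

$$n=d+2\alpha.$$

A *shell law* has finitely supported $\nu$, so $n=d$. The law of Calvo (2026) is a shell law.

System (1) is a polynomial ODE on the space of continuous functions of the label. It has a unique maximal solution on $[0,t_*)$, and the characteristics are not uniformly bounded if $t_*<\infty$. By uniqueness, $E(t)$ commutes with every orthogonal matrix that commutes with $Y$. It is therefore diagonal in an eigenbasis $e_1,\dots,e_d$ of $Y$, and we identify it with its diagonal. With $h_k=w_k^2$,

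$$\dot a=E\cdot h,\qquad \dot h_k=4aE_kh_k.\tag{3}$$

We use the comparison time from Calvo (2026, Lemma 4), in the normalization

$$\psi=\frac12\int_{|a|}^\infty\frac{dr}{r^2-I}=\frac12\int_0^\infty\frac{dr}{r^2+2|a|r+|w|^2/2}.$$

It satisfies

$$|w|\le\frac{2}{\psi},\qquad \dot\psi=-\operatorname{sgn}(a)\frac{w^\top Ew}{|w|^2}\quad\text{a.e.}\tag{4}$$

Let $\bar a,\bar R$ be the largest values of $|a_0|,R$. The smallest initial value $\tau$ of $\psi$ is attained there. The label $(\bar a,\bar Re_k)$ stays on its axis, where $\dot a=2E_k(a^2-I)$. Hence

$$\int_0^tE_k=\frac12\int_{\bar a}^{a(t)}\frac{dr}{r^2-I}<\tau\qquad(t<t_*).\tag{5}$$

**Lemma 1 (Decay while the flow exists).** *For $0<t<t_*$, $\|E(t)\|^2\le C/t$.*

*Proof.* Equation (1) gives $\frac d{dt}\mathbb Ea^2=2\langle E,Y\rangle-2\|E\|^2$. Since $E$ is traceless, $\langle E,Y\rangle=\sum_k(Y_k-Y_{\min})E_k$. By (2) and (5),

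$$t\|E(t)\|^2\le\int_0^t\|E\|^2\le\tau d|Y_{\min}|+\tfrac12\mathbb Ea_0^2.\qquad\square$$

The network of width $N$ solves (1) with $\mathbb E$ replaced by the average $\mathbb E_N$ over the first $N$ terms of an i.i.d. sequence of labels. Write $E_N,D_N$ for its residual and dissipation. Identity (2) bounds its parameters on bounded time intervals, so it exists for all time. Its residual need not be diagonal.

## 3 Main results

The limit $E_*=\lim_{t\uparrow t_*}E(t)$ always exists (Lemmas 1–2). We say that the flow *explodes at positive loss* if $E_*\ne0$, which forces $t_*<\infty$. Let $A=e_1e_1^\top-\mathrm{Id}/d$ be the single-neuron teacher.

1. *Cost of an explosion.* For any target, explosion at positive loss implies $D(t)\ge c(t_*-t)^{(n-9)/2}$ near $t_*$ (Theorem 1).

2. *Low dimension.* If $n\le7$, then $E_*=0$ for every target. Almost surely $E_N$ converges uniformly on $[0,\infty)$ to a continuous curve that tends to zero (Theorems 2 and 5).

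3. *High dimension.* If $n>7$, there is an open dense set of targets whose sufficiently large multiples all cause explosion at positive loss. The loss of a wide network then drops by a fixed amount in vanishing time (Theorems 3 and 5).

4. *Existence of freeze.* The teacher $\gamma A$ has a critical amplitude $\gamma_c$, with freeze below it and explosion above it. It is finite exactly when $n>7$ (Theorem 4).

5. *The jump.* If $\gamma>\gamma_c$, then almost surely (Theorem 6)

$$\lim_{t\uparrow t_*}\lim_{N\to\infty}E_N(t)=(\gamma-\gamma_c)A,\qquad \lim_{N\to\infty}E_N(t)=0\quad\text{for every }t>t_*.$$

*Remark.* Take $w_0$ uniform on the unit sphere. Jumps first occur at $d=8$ if $a_0=\pm1$, and at $d=6$ if $a_0$ is uniform on $[-1,1]$.

## 4 Length of the residual path

Near an explosion the kernel may be unbounded, so (2) does not prevent the residual from oscillating. We exclude oscillation by following its distances to the coordinate subspaces.

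**Lemma 2 (Finite length).** *If $t_*<\infty$, then $\int_0^{t_*}\|\dot E\|\,dt<\infty$.*

*Proof.* Put $S_k=\mathbb E[(1+a^2)h_k]$ and $\Gamma=\mathbb E[hh^\top]+4\operatorname{diag}(S)$. By (2), $\mathbb E|w|^2$ is bounded on $[0,t_*)$. The invariant gives $h_j\le C(1+a^2)$. Thus (3) yields

$$\dot E=-\Pi\Gamma E+O(1),\qquad \Gamma\succeq4\operatorname{diag}(S),\qquad 0\le\Gamma_{jk}\le CS_k.$$

It suffices to show that $\sum_kS_k|E_k|$ is integrable.

For $0\le m\le d-1$, let $\Lambda_m$ be the distance from $E$ to the zero-sum vectors with at least $m$ zero coordinates:

$$\Lambda_m^2=\min_{|Z|=m}\Big\{\sum_{j\in Z}E_j^2+\frac1{d-m}\Big(\sum_{j\in Z}E_j\Big)^2\Big\}.$$

For $m\le d-2$ let $Z_m$ be a minimizer. Since $\Lambda_{d-1}=\|E\|$, we set $Z_{d-1}=\{1,\dots,d\}$. We claim that

$$|E_k|\ge c\Lambda_m\qquad(k\notin Z_m).\tag{6}$$

We may assume $m\le d-2$ and $\Lambda_m>0$. After a change of sign, $\Sigma=\sum_{Z_m}E_j\ge0$. The largest coordinate $E_j$ in $Z_m$ is then at least $c\Lambda_m$. Replacing it by zero changes the expression in braces by

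$$-E_j^2+\frac{E_j^2-2E_j\Sigma}{d-m}\le-\frac{E_j^2}2.$$

Replacing it by $E_k$ instead adds at most $C|E_k|(\Lambda_m+|E_k|)$. Minimality gives (6).

Each $\Lambda_m$ is locally Lipschitz in time. Fix a time at which all are differentiable, and let $P$ be the nearest zero-sum vector vanishing on $Z_m$. The function $\|E(\cdot)-P\|$ touches $\Lambda_m$ from above at that time, so $\Lambda_m\dot\Lambda_m=\langle E-P,\dot E\rangle$. By (6), $|P_k|\le C|E_k|$. Splitting $\Gamma E=\Gamma(E-P)+\Gamma P$ gives

$$\dot\Lambda_m\le-\frac4{\Lambda_m}\sum_{j\in Z_m}S_jE_j^2+C\sum_{k\notin Z_m}S_k|E_k|+C.$$

If $\Lambda_m=0$, then $\dot\Lambda_m=0$ and we omit the first term.

Now differentiate $\Lambda=\sum_{m\ge1}K^m\Lambda_m$. Given $j$ with $E_j\neq0$, let $m$ be the last index with $j\notin Z_m$. Then $j\in Z_{m+1}$. Testing the set $Z_m\cup\{j\}$ and using (6) gives $0<\Lambda_{m+1}\le C|E_j|$. The coefficient of $S_j|E_j|$ in the bound for $\dot\Lambda$ is therefore at most $-cK^{m+1}+C\sum_{i\le m}K^i$. For large $K$ we obtain

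$$\dot\Lambda\le-\sum_jS_j|E_j|+C.$$

Integration finishes the proof, because $\Lambda\ge0$. $\square$

## 5 Explosion at positive loss

In this section $t_*<\infty$ and $E_*\ne0$. Put $s=t_*-t$ and $\mathcal Q(w)=w^\top E_*w/|w|^2$. No characteristic explodes before $t_*$. The next lemma makes this quantitative.

**Lemma 3 (Speed limit).** *Let $0<b'<b$, where $b$ is not an eigenvalue of $E_*$. There are $\eta,a_1>0$ with the following property. Suppose a particle, with $I$ in its initial range, is driven on $[t_1,t_2)$ by any continuous symmetric matrix $E$ with $\|E-E_*\|\le\eta$. If $a(t_1)\ge a_1$ and $\mathcal Q(w(t_1))\ge b$, then $2b'a(t_1)(t_2-t_1)\le1$.*

*Proof.* Let $\hat w=w/|w|$ and $r=|(E_*-\mathcal Q)\hat w|\ge\operatorname{dist}(\mathcal Q,\operatorname{spec}E_*)$. While $a>0$,

$$\dot{\mathcal Q}=4a\langle(E_*-\mathcal Q)\hat w,E\hat w\rangle\ge4ar(r-\eta).$$

For small $\eta$, $\mathcal Q$ cannot fall below $b$. For small $\eta$ and large $a_1$ it follows that $\dot a\ge2(b-\eta)(a^2-I)\ge2b'a^2$ throughout. Integrate the derivative of $1/a$. $\square$

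Consequently, for times $t_j\to t_*$ and any population characteristics $(a_j,w_j)$ evaluated at those times,

$$a_j\to+\infty,\quad\liminf\mathcal Q(w_j)\ge b>0\quad\Longrightarrow\quad\limsup\,2b\,a_j\,(t_*-t_j)\le1.\tag{7}$$

By Lemma 2, $E$ is continuous on $[0,t_*]$. If every characteristic extended to $t_*$, continuous dependence and compactness would bound them uniformly. Hence some characteristic has $|a|\to\infty$. We fix it as the *reference* $(a,h)$. The symmetry $(a,E,Y)\mapsto(-a,-E,-Y)$ lets us assume $a\to+\infty$.

Let $J=\{k:h_k(0)>0\}$, $\mu=\max_{k\in J}E_{*k}$, and $\zeta=\int_0^ta$. Since $h$ is unbounded, (3) gives $\zeta\to\infty$ and $\log a^2=(4\mu+o(1))\zeta$. In particular $\mu\ge0$. Put $p_k=h_k/(2a^2)$. Then $\sum p_k\to1$, and $p_k\to0$ unless $E_{*k}=\mu$. Since $\dot a=2a^2\,p\cdot E$,

$$p\cdot E\to\mu,\qquad \mathcal Q(w)\to\mu,\qquad \frac1{as}\to2\mu.\tag{8}$$

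### 5.1 Neighbouring characteristics

Choose $t_0<t_*$ so that $a\ge1$ and $\sum p_k\le2$ on $[t_0,t_*)$. In the rest of this section, integrals without limits run from $t_0$ to $t$. Introduce a dummy index $0$ with $E_0=0$, and set

$$G_k=\frac1{2a^2}\exp\Big(4\int aE_k\Big),\qquad \dot G_k=4a(E_k-p\cdot E)G_k\qquad(0\le k\le d).$$

For $k\in J$, $G_k=p_k/h_k(t_0)$ is bounded. If $E_{*k}<\mu$, then $G_k\to0$.

Let $(\tilde a,\tilde h)$ be the characteristic of a nearby label, so that $\tilde a(t_0)>0$. Define

$$y_0=2(\tilde I-I),\qquad y_k=\tilde h_k(t_0)-h_k(t_0)\quad(k\ge1),$$

$$v=\frac{\tilde a}a-1,\qquad U=4\int avE,\qquad H=\sum_{k\ge0}|y_k|G_k.$$

The vector $y$ depends smoothly on $(\tilde a_0,\tilde h(0))$. Moreover $\tilde h_k(t_0)$ is $\tilde h_k(0)$ times a smooth positive function. By (3),

$$\frac{\tilde h_k}{2a^2}=\tilde h_k(t_0)G_ke^{U_k}=(p_k+y_kG_k)e^{U_k}.\tag{9}$$

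Subtracting the two invariants gives the exact identity

$$2v+v^2=\sum_{k\ge1}p_k(e^{U_k}-1)+\sum_{k\ge0}y_kG_ke^{U_k}.$$

As long as $|U|+H$ has stayed below a small constant $\eta_0$, continuity selects the root near zero, and

$$v=\tfrac12p\cdot U+\tfrac12y\cdot G+O(|U|^2+H^2).\tag{10}$$

**Lemma 4 (Nondegenerate rate).** *The eigenvalue $\mu$ is positive.*

*Proof.* Suppose $\mu=0$. Since $E_*$ is nonzero and traceless, some $k\notin J$ has $b=E_{*k}>0$. Choose $t_0$ so that $E_k(t)\ge3b/4$ and $|p(t)\cdot E(t')|\le b/4$ for all $t,t'\ge t_0$. Then $\dot G_k\ge2baG_k$, so $G_k$ increases to infinity.

Keep $(a_0,R)$ fixed and take $\tilde h(0)=(1-\delta)h(0)+\delta R^2e_k$. Then $y_k\ge c\delta$ and $H\le C\delta G_k$. With $W=\int a|v|$ we have $|U|\le CW$ and $|p\cdot U|\le bW$. While $W$ and $\delta G_k$ are small, (10) gives $|v|\le bW+C\delta G_k$. Therefore

$$\frac d{dt}\frac W{G_k}\le a\Big(C\delta-b\frac W{G_k}\Big),\qquad\text{so}\qquad W\le C'\delta G_k.$$

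By continuity these bounds hold until the time $t_\delta$ at which $\delta G_k$ reaches a small fixed constant. As $\delta\to0$, $t_\delta\to t_*$.

At $t_\delta$ we have $|v|\le1/2$. By (9), $\tilde h_k\ge ca^2$, while $\tilde h_j=o(a^2)$ whenever $E_{*j}<0$. Thus $\liminf\mathcal Q(\tilde w)>0$, and (7) bounds $as$ at these times. But (8) gives $as\to\infty$. $\square$

By Lemmas 2 and 4 we can now fix $t_0$ so that also

$$\dot a\ge\mu a^2\ \text{ on }[t_0,t_*),\qquad\int_{t_0}^{t_*}\|\dot E\|\le\frac\mu{16}.$$

In particular $as\le1/\mu$ and $\int a^2\le a/\mu$.

Put $V=\int av$ and $z=V/a$. One can think of $z$ as the time by which the neighbour leads the reference. We have $\dot z=v-2(p\cdot E)V$, and integration by parts gives

$$U=4VE-4\int V\dot E,\qquad |U|\le C\sup_{[t_0,t]}|V|.\tag{11}$$

Hence (10) becomes

$$\mathcal Lz:=\dot z+2p(t)\cdot\int az\dot E=\tfrac12y\cdot G+O(|U|^2+H^2).\tag{12}$$

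By Fubini's theorem, the integral of the absolute value of the memory term is at most $4\int sa|z|\|\dot E\|\le\frac14\sup|z|$. Every $C^1$ function with $z(t_0)=0$ therefore satisfies

$$\sup_{[t_0,t]}|z|\le\frac43\int|\mathcal Lz|,\qquad\Big|z-\int\mathcal Lz\Big|\le\frac13\int|\mathcal Lz|.\tag{13}$$

Let $z_y$ solve the linear Volterra equation $\mathcal Lz_y=\frac12y\cdot G$ with $z_y(t_0)=0$.

**Lemma 5 (Linearization).** *There are $C,\eta_1>0$ such that the following holds for every $t_1<t_*$. Let $B$ be nondecreasing, with $a|z_y|+H\le B$ and $B+a\int B^2\le\eta_1$ on $[t_0,t_1]$. Then on that interval*

$$|z-z_y|\le C\int B^2,\qquad |U|+H\le C\Big(B+a\int B^2\Big)\le\eta_0.$$

*Proof.* Let $r(t)=\sup_{[t_0,t]}|z-z_y|$. By (11), $|U|+H\le C(B+ar)$. While $ar$ is below a small constant $\eta_2$, (12) and (13) give

$$r\le C\int B^2+Cr^2\int a^2\le C\int B^2+\frac r2.$$

Then $ar\le2C\eta_1$, which is below $\eta_2$ if $\eta_1$ is small. Continuity extends the bounds to $t_1$. $\square$

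Call $f\in\mathbb R^d$ *admissible* if $\sum f_k=0$ and $f_k\ge0$ outside $J$. For small $\delta>0$ there is a label with the same $(a_0,R)$ and $\tilde h(0)=h(0)+\delta f$. It has $y=\delta y^f+O(\delta^2)$, where $y^f$ is linear in $f$. Both $y$ and $y^f$ are supported on $J'=J\cup\operatorname{supp}f$.

**Lemma 6 (Vanishing first variation).** *For all $k$ and $y$, $G_k\le Ca$ and $|z_y|\le C|y|$. If $f$ is admissible and supported on $J$, then $|z_{y^f}|\le C|f|s$.*

*Proof.* For admissible $f$ put $F=1+\sum_{k\in J'}\int G_k$. Since $\dot G_k\le CaG_k$ and $a$ increases, $G_k\le CaF$ for $k\in J'$. We first show that

$$\limsup_{t\uparrow t_*}z_{y^f}/F\le0.\tag{14}$$

Otherwise $z_{y^f}\ge\beta F$ along some $t_j\to t_*$, with $\beta>0$. Perturb the label by $\delta_j=\eta/(aF)(t_j)$, with $\eta$ small and fixed. By (13), Lemma 5 applies on $[t_0,t_j]$ with $B=C\delta_jaF$, for which $a\int B^2\le CB^2$. It gives

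$$|V|\le C\delta_jaF\le C\eta\ \text{ on }[t_0,t_j],\qquad V(t_j)\ge\beta\eta-C\eta^2-o(1).$$

At each fixed time $V\to0$ as $j\to\infty$. Lemma 2 and dominated convergence give $\int_{t_0}^{t_j}V\dot E\to0$. Also $y\cdot G\ge-C\delta_j$, because $y_k\ge0$ outside $J$. From (10) and (11),

$$\liminf v(t_j)\ge2\mu\beta\eta-C\eta^2>0$$

for small $\eta$. By (8), $\liminf2\mu\tilde as>1$ along these times. By (9), $\liminf\mathcal Q(\tilde w)\ge\mu$. This contradicts (7) and proves (14).

For $k\in\{1,\dots,d\}\setminus J$ take $f=R^2e_k-h(0)$, so that $y_k^f>0$. If $G_k$ were not integrable, (13) would give $\liminf z_{y^f}/F\ge y_k^f/3$, contrary to (14). The remaining $G_k$ are bounded. Thus every $F$ is bounded, and the first two assertions follow.

If $f$ is supported on $J$, then $-f$ is admissible too. By (14), $z=z_{y^f}$ tends to zero. Write $s'=t_*-t'$ and integrate its equation from $t$ to $t_*$:

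$$|z(t)|\le C|f|s+\frac4\mu\int_{t_0}^{t_*}\frac{\min(s,s')}{s'}\,|z(t')|\,\|\dot E(t')\|\,dt'.$$

For $\epsilon>0$ the number $\mathcal N=\sup|z|/(s+\epsilon)$ is finite. Since $\min(s,s')(s'+\epsilon)/s'\le s+\epsilon$, we get $\mathcal N\le C|f|+\mathcal N/4$. Let $\epsilon\to0$. $\square$

### 5.2 The dissipation bound

**Theorem 1 (Cost of an explosion).** *For any target, if $E_*\ne0$, then $D(t)\ge c(t_*-t)^{(n-9)/2}$ for all $t$ close to $t_*$.*

*Proof.* Consider the labels whose pair $(a_0,R)$ lies within $\xi^2$ of the reference and whose direction lies within $\xi$ of it. They have mass at least $c\xi^{n-1}$.

For such a label, the coordinates of $\tilde h(0)-h(0)$ outside $J$ are $O(\xi^2)$, and so is the sum of all its coordinates. Hence this vector is $f+O(\xi^2)$, with $f$ admissible, supported on $J$, and $|f|\le C\xi$. Thus $y=y^f+O(\xi^2)$, and Lemma 6 gives

$$a|z_y|+H\le B:=C(\xi+a\xi^2).$$

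Given $t_1$ near $t_*$, take $\xi^2=\eta/a(t_1)$ with $\eta$ small and fixed. Then $B+a\int B^2\le C(\xi+\eta)$ on $[t_0,t_1]$. Lemma 5 and (9) show that, at $t_1$, all these labels satisfy

$$\dot{\tilde a}=\dot a+O\big((\xi+\eta)a^2\big)\ge\mu a^2/2.$$

Therefore $D(t_1)\ge c\,a^4\xi^{n-1}=c'a^{(9-n)/2}$. Finally $a\sim1/(2\mu s)$ by (8). $\square$

**Theorem 2 (Zero loss in low dimension).** *If $n\le7$, then for every target $E(t)\to0$ as $t\uparrow t_*$.*

*Proof.* If $t_*=\infty$, use Lemma 1. Otherwise $E_*$ exists by Lemma 2. If it were nonzero, Theorem 1 would give $D\ge c/(t_*-t)$ near $t_*$. But $D$ is integrable by (2). $\square$

## 6 Above the critical dimension

Measure the distance of a label from the extreme labels on the first axis by

$$\phi=(\bar a-|a_0|)+(\bar R-R)+(1-\omega_1^2).$$

Then $\Pr(\phi\le r)\le Cr^{(n-1)/2}$. In particular

$$\mathbb E\phi^{-3}<\infty\qquad(n>7).\tag{15}$$

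**Lemma 7 (Edge bound).** *Suppose the characteristics are driven on $[0,t]$ by a diagonal $E$ with $E_1>0$ and $|E_k|\le(1-\epsilon)E_1$ for $k\ge2$, where $\epsilon>0$. Put $\lambda=\int_0^tE_1$. Then $\lambda<\tau$, and every label satisfies*

$$|\theta(t)|\le\frac C{\phi+\tau-\lambda},\qquad a(t)\ge-C.$$

*The constant depends only on $\epsilon$ and an upper bound for $|a_0|,R,1/R$.*

*Proof.* The first claim is (5). Put $\vartheta=1-w_1^2/|w|^2$ and use $\lambda$ as the clock. By (4),

$$\psi\ge\psi(0)-\lambda+\epsilon\int_0^\lambda\vartheta\,d\lambda'.$$

The second formula for $\psi$ has strictly negative partial derivatives in $|a|$ and $|w|$. Hence $\psi(0)-\tau\ge c(\bar a-|a_0|+\bar R-R)$.

While $\lambda'\le\tau/2$ we have $\psi\ge\tau/2$, so the particle is bounded. Since $|d\log h_k/d\lambda|\le4|a|$, we get $\vartheta\ge c(1-\omega_1^2)$ during that period. Together these estimates give $\psi\ge c(\phi+\tau-\lambda)$. The bound on $|\theta|$ follows from (4) and the invariant.

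An interval on which $a<0$ begins at time zero or at a zero of $a$. In both cases $\psi\ge\psi(0)\ge\tau$ there. On the interval, $d\psi/d\lambda\ge-(1-\epsilon)$. Thus $\psi\ge\epsilon\tau$ whenever $a<0$, which bounds $a$ from below. $\square$

**Theorem 3 (Explosion for strong targets).** *Let $n>7$. Suppose $Y_0$ has a simple eigenvalue whose modulus exceeds that of all the others. There is $C$ such that, for $Y=\gamma Y_0$ and all large $\gamma$,*

$$t_*\le C/\gamma,\qquad \|E_*-\gamma Y_0\|\le C.$$

*If $7<n<9$, then $D(t)\asymp(t_*-t)^{(n-9)/2}$ near $t_*$, so Theorem 1 is sharp.*

*Proof.* By the sign symmetry we may assume $Y_{0,1}>0$ and $|Y_{0,k}|\le(1-2\epsilon)Y_{0,1}$ for $k\ge2$. While the hypothesis of Lemma 7 holds,

$$\|E-\gamma Y_0\|\le\mathbb E|\theta|^3\le C\,\mathbb E\phi^{-3}.$$

The right side is finite and independent of $\gamma$. For large $\gamma$ this bound implies the hypothesis with strict inequalities, so both persist until $t_*$. Then $E_1\ge c\gamma$, and (5) bounds $t_*$.

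Finally $\tau-\lambda\ge cs$. For $n<9$ this gives $D\le C\,\mathbb E(\phi+s)^{-4}\le Cs^{(n-9)/2}$, with constants now depending on $\gamma$. $\square$

The inequality $n>7$ implies $d\ge4$. The invertible matrices $Y_0$ allowed in Theorem 3 then form an open dense set of targets. For them $E_*$ is invertible when $\gamma$ is large.

For $Y=\gamma A$ with $\gamma>0$, symmetry keeps $E$ proportional to $A$. This is the exposure reduction of Calvo (2026). Let $L=(d-1)/d$. In the clock $\lambda$ the particles follow the autonomous flow with $E$ replaced by $A/L$. By (4) and (5), that flow exists exactly on $[0,\tau)$.

Its output is $\Phi(\lambda)A$, where $\Phi=\mathbb E[aw^\top Aw]/L$. We have $\Phi(0)=0$ and $\Phi'=\mathbb E|d\theta/d\lambda|^2>0$. Training reduces to

$$\dot\lambda=L\big(\gamma-\Phi(\lambda)\big),\qquad E=\big(\gamma-\Phi(\lambda)\big)A.\tag{16}$$

Freeze is a root of $\Phi=\gamma$. Define $\gamma_c=\lim_{\lambda\uparrow\tau}\Phi(\lambda)$.

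**Theorem 4 (Existence of freeze).** *If $\gamma<\gamma_c$, freeze exists and $t_*=\infty$. If $\gamma>\gamma_c$, then*

$$t_*=\int_0^\tau\frac{d\lambda}{L(\gamma-\Phi(\lambda))}<\infty,\qquad E_*=(\gamma-\gamma_c)A.$$

*The amplitude $\gamma_c$ is finite if and only if $n>7$. If $d\ge8$ and $|a_0|,R,1/R\le K$, then $\gamma_c\le C_K/d$.*

*Proof.* The first two statements follow from (16). Theorem 2 then forces $\gamma_c=\infty$ when $n\le7$. For $n>7$, Lemma 7 with $\epsilon=1/2$ and (15) bound $\Phi$.

For the last claim, Lemma 7 gives $|\theta|\le C_K/(1-\omega_1^2)$. Particles with $\omega_1^2\le1/2$ stay bounded, so $w_1^2\le C_K\omega_1^2$. They contribute $O(1/d)$ to $L\Phi=\mathbb E[a(w_1^2-|w|^2/d)]$. The density of $\omega_1$ is at most $C\sqrt d\,(1-\omega_1^2)^{(d-3)/2}$. The other particles therefore contribute at most

$$C_K\sqrt d\int_{1/\sqrt2}^1(1-r^2)^{(d-9)/2}\,dr\le C_K'\sqrt d\,2^{-d/2}.\qquad\square$$

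In dimension $d$, the moment matching of Calvo (2026) gives the shells $R^2=(d+2\pm\sqrt{2d+4})/d$. They satisfy the last hypothesis uniformly in $d$. For that initialization, even the unit teacher has no freeze once $d$ is large.

## 7 Finite-width dynamics

All limits in $N$ below hold almost surely.

**Lemma 8 (Before the explosion).** *On compact subintervals of $[0,t_*)$, $E_N\to E$ uniformly. The largest distance $\Delta_N$ between a neuron and the population characteristic with the same label also tends to zero uniformly.*

*Proof.* On such an interval the population characteristics are bounded and uniformly Lipschitz in time. By the law of large numbers, the sampling error of their output has supremum $\epsilon_N\to0$. While $\Delta_N\le1$, we have $\|E_N-E\|\le C\Delta_N+\epsilon_N$ and $\Delta_N(t)\le C\int_0^t(\Delta_N+\epsilon_N)$. Apply Gronwall's inequality. $\square$

**Theorem 5 (Continuity or jump).** *If $E_*=0$, then $E_N$ converges uniformly on $[0,\infty)$ to $E$, extended by zero from $t_*$ on. If $E_*\ne0$, no subsequence converges uniformly on a neighbourhood of $t_*$. If $E_*$ is invertible, there is $\beta>0$ with*

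$$\limsup_{N\to\infty}\|E_N(t)\|^2\le\|E_*\|^2-\beta\qquad\text{for every }t>t_*.$$

*Proof.* The first statement follows from Lemma 8, because $\|E_N\|$ is nonincreasing.

Suppose $E_*\ne0$ and take the reference characteristic of Section 5. Choose $b\in(0,\mu)$ outside the spectrum of $E_*$. Take $\eta,a_1$ from Lemma 3 with $b'=b/2$. Fix $t>t_*$. By (8), for $t_1<t_*$ close enough to $t_*$,

$$\|E(t_1)-E_*\|<\frac\eta2,\qquad\mathcal Q(w(t_1))>b,\qquad a(t_1)>\max\Big\{a_1,\frac1{b(t-t_*)}\Big\}.$$

The sampled labels are dense in the support. By Lemma 8, for large $N$ these inequalities also hold for $E_N$ and one of its neurons. That neuron exists for all time. Lemma 3 therefore forces $E_N$ to leave the ball of radius $\eta$ about $E_*$ during $[t_1,t]$. This rules out equicontinuity at $t_*$.

If $E_*$ is invertible, choose $\eta$ below half its least singular value. Inside the ball, $D_N\ge c\,\mathbb E_N[a^2|w|^2]$. The invariant then gives

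$$\|\dot E_N\|\le C\,\mathbb E_N\big[|w|^4+a^2|w|^2\big]\le C(1+D_N).$$

Integrating up to the first exit and using (2),

$$\eta/2\le C(t-t_1)+C\big(\|E_N(t_1)\|^2-\|E_N(t)\|^2\big).$$

Let $N\to\infty$ and then $t_1\uparrow t_*$. This proves the bound for $t$ near $t_*$, and monotonicity extends it. $\square$

**Theorem 6 (Jump to zero).** *Let $n>7$ and $Y=\gamma A$ with $\gamma>\gamma_c$. Then $E_N(t)\to0$ for every $t>t_*$.*

*Proof.* Put $g=\gamma-\gamma_c$, so $E_*=gA$. By Helly's selection theorem, every subsequence has a further subsequence along which $\|E_N(t)\|^2$ converges pointwise to a nonincreasing function $\ell(t)$. It suffices to show that $\ell(t_*+)=0$.

Work on $[t_1,t_*+2\delta]$, where $t_1=t_*-\delta$ and $1/\delta$ is an integer. Here $o(1)$ refers to $N\to\infty$ followed by $\delta\to0$. By Lemmas 7–8, for large $N$ every neuron has $|\theta(t_1)|\le C/\phi$ and $a(t_1)\ge-C$. Define the cap and its moment matrix by

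$$\mathcal C=\{\phi\le K\delta\},\qquad M_N(t)=\mathbb E_N[aww^\top;\mathcal C].$$

Since $E_N$ is bounded, $|\dot\theta|\le C|\theta|^2$. If the constant $K$ is large, neurons outside the cap at most double in size on the interval. The output of each changes by at most $C\delta\phi^{-4}$. By (15) and dominated convergence,

$$\mathbb E[\delta\phi^{-4};\mathcal C^c]+\mathbb E[\phi^{-3};\mathcal C]\to0\qquad(\delta\to0).$$

Also $|\dot a|\le C(1+a^2)$, so neurons with negative $a$ remain bounded on the interval. The law of large numbers now gives, uniformly on the interval,

$$E_N=E_*-\Pi M_N+o(1),\qquad M_N\succeq-o(1)\,\mathrm{Id}.\tag{17}$$

Next, $\mathbb E[\phi^{-2};\mathcal C]\le C\delta$. By (2), the mean squared displacement from $t_1$ is also at most $C\delta$. Hence $\mathbb E_N[|w|^2;\mathcal C]\le C\delta$. Since $2E_NM_N=\mathbb E_N[\dot ww^\top;\mathcal C]$, Cauchy–Schwarz gives

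$$\|E_NM_N\|^2\le C\delta D_N.$$

The integral of $D_N$ over $[t_*+\delta,t_*+2\delta]$ tends to $[\ell(t_*+\delta)-\ell(t_*+2\delta)]/2$, which vanishes as $\delta\to0$. At some time in this subinterval we therefore have

$$E_NM_N=o(1),\qquad\|E_N\|^2=\ell(t_*+)+o(1).$$

Along a diagonal subsequence, these residuals converge to a traceless matrix $E^+$. Suppose $E^+\ne0$. By (17) the traceless part of $M_N$ is bounded, and $E_NM_N\to0$ then bounds its trace. A further limit $M$ satisfies

$$M\succeq0,\qquad E^+M=0,\qquad M+E^+=g\,e_1e_1^\top+\kappa\,\mathrm{Id}$$

for some real $\kappa$.

The symmetric matrices $M$ and $E^+$ commute with each other, hence with $e_1e_1^\top$. Diagonalize them in a basis beginning with $e_1$. For $k\ge2$, the pair $(M_k,E_k^+)$ is $(\kappa,0)$ or $(0,\kappa)$. Since $E^+$ is nonzero and traceless, $\kappa\ne0$ and the second alternative occurs $m\ge1$ times. Then $E_1^+=-m\kappa\ne0$, so $M_1=0$ and $g+\kappa=-m\kappa$.

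Thus $\kappa<0$, and positivity forces $M=0$. By (17), $E^+=E_*$. But $gA$ is invertible, so Theorem 5 gives $\ell(t_*+)<\|E_*\|^2$. This contradiction shows that $E^+=0$. $\square$

By (17), the jump in the output is carried entirely by the cap, whose share of the neurons tends to zero.

## 8 Limitations

Theorem 2 does not assert $t_*=\infty$ for a general target. It leaves open an explosion at the instant when the loss reaches zero. Theorem 5 covers that case, and Theorem 4 excludes it for a single-neuron teacher when $n\le7$. For generic strong targets with $n>7$ we prove a jump of positive size, but not that it ends at zero.

The width tends to infinity at fixed dimension, and we give no rate. The relevant caps have mass exponentially small in $d$, so the results do not describe widths polynomial in $d$. The proofs use continuous time, the population loss, and isotropic initialization.

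At $d=5$, Theorems 2 and 5 apply to every mixed teacher $A+\varepsilon B$ of Calvo (2026). They do not decide the sign of its weak residual.

## 9 Related work

The model, its invariant, the exposure reduction, and the comparison time come from Calvo (2026). That paper certifies freeze for one dimension, one law, and unit amplitude. Theorem 4 gives the criterion in every dimension, and Theorem 2 removes the restriction on the teacher.

The mean-field description is due to Mei et al. (2018), Chizat and Bach (2018), and Rotskoff and Vanden-Eijnden (2022). The global convergence theorem of Chizat and Bach concerns 2-homogeneous or partially 1-homogeneous neurons and assumes that the flow converges. Petit et al. (2026) extend its escape argument beyond homogeneous nonlinearities. For the cubic neurons studied here, existence of the flow is itself in question. We know of no earlier dimension threshold for its breakdown, nor of an earlier proof that an infinite-width loss curve jumps at a positive time from a fixed compact initialization.

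Explosion under a frozen residual is well known in the study of small initialization (Chen and Luo, 2024; Kumar and Haupt, 2025). It underlies the staircases described by Kunin et al. (2025) and proved for diagonal tensors by Yarotsky et al. (2026). Those jumps arise as the initialization vanishes and time is rescaled. Here both scales are fixed, and the full feedback through the residual decides whether explosion occurs.

Glasgow et al. (2025, Section 5.3) observe that an unconstrained infinite-width network can learn by amplifying rare neurons. Gerbelot and Mourrat (2026) find singular growth of a small fraction of neurons when the output layer is trained much faster than the hidden layer. Condition (15) resembles the integrability criterion for condensation in the selection model of Kingman (1978).

Lemma 2 is a continuous-time relative of the finite-length theorem of Güntürk and Thao (2019) for relaxed projections. We borrow from that work the idea of an induction over subspaces, but do not use its statement.

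## 10 Conclusion

For shell initializations, compact support protects the quadratic population flow against every target precisely up to dimension seven. In these dimensions an explosion at positive loss would carry along enough neighbouring neurons to dissipate infinite energy. From dimension eight on it can occur, and a vanishing fraction of a wide network then completes a single-neuron teacher in vanishing time. Whether the jump ends at zero loss for every teacher remains open.
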